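\documentclass[12pt]{article}
\usepackage{amsmath,amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{example}[theorem]{Example}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\T}{\mathbb{T}^d}
\newcommand{\HH}{\mathbb{H}}
\newcommand{\eps}{\varepsilon}
\newcommand{\EOP}{{\bf (End of Proof)}}

\title{The Number of Labels Needed by Generative Models\\
in Bayesian Semi-Supervised Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\sloppy
\maketitle

\begin{abstract}
A generative model can use unlabeled data to estimate missing labels, whereas a discriminative model cannot.
For regular parametric models that contain the true distribution, the generative model is known to be the more accurate one, and harm from unlabeled data is usually attributed to misspecification.
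We show that this picture fails for Gaussian process priors, and we find the exact point at which it fails.
Suppose that $m$ of $n$ points in dimension $d$ are labeled, and that the prior and the true distribution have smoothness $\beta$.
We derive the leading term of the Kullback--Leibler error of the estimated labels for the discriminative, hybrid, and generative models.
For every such distribution, apart from those with one particular constant classifier, the order of the models reverses at $m\sim\kappa^*n^{d/(2\beta+d)}$, where $\kappa^*$ solves an explicit equation.
Moreover, the generative classifier is consistent if and only if $m/n^{d/(2\beta+d)}\to\infty$.
Below this scale it converges to a constant determined by the prior alone, even when the same model would be consistent without the unlabeled data.
\\
{\it keywords:} Semi-supervised learning, Generative and discriminative models, Gaussian process, Posterior inconsistency
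\end{abstract}

\section{Introduction}
In many classification tasks, inputs are plentiful and only some of them carry labels.
The missing labels are latent variables, and the Bayes method estimates them by averaging over the posterior distribution.
Unlabeled inputs affect this estimate when the prior couples the input density with the classifier (Liang, Mukherjee and West, 2007).
A generative model, which assigns a density to each class, is the standard source of such a coupling.

Existing theory favors the generative model whenever it contains the true distribution.
Liang and Jordan (2008) compared the two approaches for likelihood estimators.
Yamazaki (2015) treated the Bayes estimation of all the missing labels, with the error function of Yamazaki (2014).
He proved that, in regular models with a fixed proportion of labels, the generative model is better than a hybrid model, which is in turn better than the discriminative one.
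He concluded that the use of more data outweighs the larger dimension of the parameter.
For a vanishing proportion of labels, Castelli and Cover (1995) and Zhu (2020) found large gains from unlabeled data in identifiable models.
Singular parametric models without labels were analyzed by Yamazaki (2016).
The standard explanation of asymptotic harm from unlabeled data is that the model is wrong (Cozman, Cohen and Cirelo, 2003).

This suggests making the model so flexible that it cannot be wrong.
Gaussian process priors are the usual means, both for densities (Lenk, 1988) and for classifiers (Williams and Barber, 1998).
They attain minimax rates when their smoothness matches that of the truth (van der Vaart and van Zanten, 2008).
Adams and Ghahramani (2009) proposed a generative semi-supervised method of this kind.
It is then natural to ask whether the generative model keeps its advantage, and how many labels it needs.

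The present paper answers both questions for the logistic Gaussian process.
Let $m$ be the number of labels, $n$ the number of inputs, and $\rho=d/(2\beta+d)$. We prove the following.
\begin{enumerate}
\item The errors of the three models have order $n^{\rho-1}$, with explicit coefficients at every scale of $m$.
\item The generative model beats the discriminative one above $m\sim\kappa^*n^\rho$ and loses to it below.
\item The generative classifier is consistent if and only if $m/n^\rho\to\infty$. At the critical scale, its limit is given by a pointwise minimization problem.
\end{enumerate}
Inconsistency of nonparametric posteriors has a long history (Diaconis and Freedman, 1986).
Here it occurs for a standard prior and essentially every smooth truth, and it is caused by adding correctly modeled data to a consistent procedure.
A related observation is that the inputs can dominate the partition in joint Dirichlet process mixtures (Wade et al., 2014).

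Our main tool is an infinite-dimensional counterpart of the free-energy formula of Clarke and Barron (1990).
Seeger, Kakade and Foster (2008) gave log-determinant upper bounds for Gaussian process methods, and Jin, Banerjee and Mont\'ufar (2022) derived the asymptotic form for Gaussian regression.
Bialek, Callan and Strong (1996) computed such a determinant for density estimation by a formal saddle-point expansion.
In our problem the unlabeled likelihood is constant on a curved infinite-dimensional set, and the determinant varies along this set.
That variation produces the results above.

Section \ref{sec:model} defines the model, and Section \ref{sec:error} the three estimators and their error.
Section \ref{sec:main} states the theorems, and Section \ref{sec:dis} interprets them.
All proofs are in the appendix.

\section{Data, Model, and Prior}\label{sec:model}
\subsection{Formal Setting}
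The input $x$ lies in the torus $\T=(\mathbb R/\mathbb Z)^d$, and the label $y$ lies in $\{1,\dots,K\}$, where $K\ge2$.
The pairs $(x_1,y_1),\dots,(x_n,y_n)$ are drawn independently from $q(x,y)=q(x)q(y|x)$.
We observe $D=\{x_1,\dots,x_n,y_1,\dots,y_m\}$ and estimate $Y_2=\{y_{m+1},\dots,y_n\}$.

The parameter is a continuous function $w=(w_1,\dots,w_K):\T\to\mathbb R^K$, and
\begin{align*}
p(x,y|w)=\frac{e^{w_y(x)}}{\sum_k\int e^{w_k(x')}dx'},\qquad
p(y|x,w)=\frac{e^{w_y(x)}}{\sum_ke^{w_k(x)}}.
\end{align*}
The input density is $p(x|w)=\sum_yp(x,y|w)$.
We write $\eta_w(x)$ and $\eta^*(x)$ for the vectors with entries $p(y|x,w)$ and $q(y|x)$.
They lie in the probability simplex $\mathcal S\subset\mathbb R^K$.

Under the prior $\Pi$, the functions $w_y$ are independent centered Gaussian processes with covariances
\begin{align*}
E[w_y(x)w_y(x')]=b_y\sum_{\xi\in\mathbb Z^d}\sigma_\xi e^{2\pi i\xi\cdot(x-x')},
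\end{align*}
where $b_y>0$ and $\sigma_\xi=\sigma_{-\xi}>0$. We put
\begin{align*}
B=\diag(b_1,\dots,b_K),\qquad b^\circ=\Big(\sum_yb_y^{-1}\Big)^{-1},\qquad \eta^\circ_y=\frac{b^\circ}{b_y}.
\end{align*}
The vector $\eta^\circ$ is the unique minimizer of $\eta^\top B\eta$ on $\mathcal S$, and the minimum is $b^\circ$.

\subsection{An Example}
\begin{example}\label{ex}
Let $d=1$, $K=2$, $b_1=b_2=1$, and $\sigma_\xi=(1+\xi^2)^{-1}$, so that each $w_y$ is a periodic Ornstein--Uhlenbeck process.
Let $q(x)=1$ and $\eta^*(x)=(0.9,0.1)^\top$.
\end{example}
This task only requires learning one class frequency.
We will see that the generative model nevertheless outputs $\eta^\circ=(0.5,0.5)^\top$ in the limit whenever $m=o(\sqrt n)$.

\section{The Bayes Estimation of Labels and Its Error}\label{sec:error}
We use the three likelihood functions of Yamazaki (2015):
\begin{align*}
\text{Model 1 (discriminative):}\quad&L_1=\prod_{i=1}^np(y_i|x_i,w),\\
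\text{Model 2 (hybrid):}\quad&L_2=\prod_{i=1}^mp(y_i|x_i,w)\prod_{i=m+1}^np(x_i,y_i|w),\\
\text{Model 3 (generative):}\quad&L_3=\prod_{i=1}^np(x_i,y_i|w).
\end{align*}
The posterior of Model $k$ is $\Pi_k(dw|D)\propto(\sum_{Y_2}L_k)\,\Pi(dw)$.
It gives a joint distribution of the missing labels and a classifier,
\begin{align*}
p_k(Y_2|D)=\int\prod_{i>m}p(y_i|x_i,w)\,\Pi_k(dw|D),\qquad
\hat\eta_k(x)=\int\eta_w(x)\,\Pi_k(dw|D).
\end{align*}
The error function is the Kullback--Leibler divergence per missing label,
\begin{align*}
D_k(m,n)=\frac1{n-m}E\bigg[\ln\frac{\prod_{i>m}q(y_i|x_i)}{p_k(Y_2|D)}\bigg],
\end{align*}
where the expectation is over all $n$ pairs.

\section{Asymptotic Analysis of the Error and the Classifier}\label{sec:main}
We work under three conditions.
\begin{description}
\item[(A1)] For some $\beta>0$, $\sigma_\xi|\xi|^{2\beta+d}\to1$ as $|\xi|\to\infty$. We put $\rho=d/(2\beta+d)$.
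\item[(A2)] $q(x,y)=p(x,y|w^*)$, where $w^*$ is continuous and belongs to the Sobolev space $H^\beta$.
\item[(A3)] As $n\to\infty$, $m/n\to\alpha\in[0,1)$ and $m/n^\rho\to\kappa\in[0,\infty]$.
\end{description}
Condition (A1) covers the periodic Mat\'ern priors of every smoothness.
Condition (A2) says that the model is well specified and that the truth has the smoothness for which the prior is designed.
Every positive $C^\infty$ density satisfies it.
In (A3), $\alpha>0$ implies $\kappa=\infty$.

Define the pointwise Fisher information matrices
\begin{align*}
I_{xy}(x)=q(x)\diag\eta^*(x),\quad I_x(x)=q(x)\eta^*(x)\eta^*(x)^\top,\quad I_{y|x}=I_{xy}-I_x.
\end{align*}
For a function $J$ whose values are positive semidefinite matrices, let
\begin{align*}
\Phi[J]=c_0\int\tr\big\{(B^{1/2}J(x)B^{1/2})^\rho\big\}dx,\qquad
c_0=\frac{\pi(1-\rho)\,\omega_d}{2\sin\pi\rho},
\end{align*}
where $\omega_d$ is the volume of the unit ball of $\mathbb R^d$.
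Finally, with the convention $0\cdot\infty=0$, let
\begin{align}
U_\kappa(x,\eta)&=\kappa\,q(x)\KL(\eta^*(x)\|\eta)+c_0\big(q(x)\,\eta^\top B\eta\big)^\rho,\label{eq:U}\\
\Psi(\kappa)&=\int\min_{\eta\in\mathcal S}U_\kappa(x,\eta)\,dx.\nonumber
\end{align}
Let $\mathcal M_\kappa(x)$ be the set of minimizers of $U_\kappa(x,\cdot)$.
Thus $\mathcal M_0(x)=\{\eta^\circ\}$, $\mathcal M_\infty(x)=\{\eta^*(x)\}$, and $\Psi(\infty)=\Phi[I_x]$.

\begin{theorem}\label{th:error}
Under (A1)--(A3),
\begin{align*}
D_k(m,n)=\frac{c_k}{1-\alpha}\,n^{\rho-1}+o(n^{\rho-1}),
\end{align*}
where $c_1=(1-\alpha^\rho)\Phi[I_{y|x}]$. If $\kappa=\infty$, then
\begin{align*}
c_2&=\Phi[I_{y|x}+(1-\alpha)I_x]-\Phi[\alpha I_{y|x}+(1-\alpha)I_x],\\
c_3&=\Phi[I_{y|x}+I_x]-\Phi[\alpha I_{y|x}+I_x].
\end{align*}
If $\alpha=0$, then $c_2=c_3=\Phi[I_{xy}]-\Psi(\kappa)$.
\end{theorem}
For $\alpha>0$, the coefficients have the same form as those of Yamazaki (2015), with $\frac12\ln\det$ replaced by $\Phi$.
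For finite $\kappa$ they involve a minimization over classifiers, and this changes their order.

\begin{theorem}\label{th:order}
Assume (A1)--(A3) and $\eta^*\not\equiv\eta^\circ$.
If $\alpha>0$, then $c_3<c_2<c_1$.
The equation $\Psi(\kappa^*)=\Phi[I_{xy}]-\Phi[I_{y|x}]$ has a unique solution $\kappa^*\in(0,\infty)$, and for $\alpha=0$,
\begin{align*}
c_3=c_2<c_1\quad\text{if }\kappa>\kappa^*,\qquad\qquad
c_1<c_2=c_3\quad\text{if }\kappa<\kappa^*.
\end{align*}
\end{theorem}

The error function scores all the missing labels jointly, so by the chain rule most of them are predicted with the help of many other labels.
The classifier $\hat\eta_k$ has only the $m$ given labels, and its failure is more severe.

\begin{theorem}\label{th:limit}
Assume (A1)--(A3), and let $k\in\{2,3\}$. For every $\delta>0$,
\begin{align}
\Pi_k\bigg(\int\dist\big(\eta_w(x),\mathcal M_\kappa(x)\big)dx>\delta\ \bigg|\ D\bigg)\to0\label{eq:conc}
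\end{align}
in probability. In particular:
\begin{enumerate}
\item If $\kappa=\infty$, then $\|\hat\eta_k-\eta^*\|_1\to0$ in probability.
\item If $\kappa<\infty$ and $\eta^*\not\equiv\eta^\circ$, then $\|\hat\eta_k-\eta^*\|_1$ exceeds a positive constant with probability tending to one.
\item If $\kappa=0$, then $\|\hat\eta_k-\eta^\circ\|_1\to0$ in probability.
\end{enumerate}
In contrast, Model 1, and Model 3 applied to the labeled pairs alone, are consistent whenever $m\to\infty$.
\end{theorem}
When $\beta\le d/2$ and $0<\kappa<\infty$, the function $U_\kappa(x,\cdot)$ is strictly convex, so the limit is a single classifier.

\section{Discussions}\label{sec:dis}
\subsection{The Effect of the Unlabeled Data on the Posterior}
The following informal argument explains Eq.~\ref{eq:U}.
The unlabeled data determine $\ln\sum_ye^{w_y}$ up to a constant, and their likelihood says nothing else about $\eta_w$.
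A small perturbation $u$ of $w$ changes this function by $\eta_w^\top u$, whose prior variance is proportional to $\eta_w^\top B\eta_w$.
To fit a smooth input density, the posterior must suppress this fluctuation in about $n^\rho$ Fourier modes.
This is cheapest when the classes overlap, because their independent fluctuations then average out.

The second term of Eq.~\ref{eq:U} is the resulting Occam factor (MacKay, 1992).
It resembles the effective potential created by stiff constraints in statistical mechanics (Fixman, 1974).
Its size is $n^\rho$, while the evidence in the labels has size $m$.

For given $m$, consistency is therefore lost once $n$ reaches the order $m^{1+2\beta/d}$.
For $d=10$ and $\beta=1/2$, this is $m^{1.1}$.
The decisions can also be wrong.
If $b_1$ is smaller than the other $b_y$ and $\kappa=0$, the fraction of the input space assigned to class 1 tends to one, whatever the true labels are.

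\subsection{On the Reversal in Theorem \ref{th:order}}
For $K=2$, $b_1=b_2=1$, and $\kappa=0$, the difference of the coefficients factorizes:
\begin{align*}
c_3-c_1=\frac{c_0}{2^\rho}\int q(x)^\rho\big\{(2\eta_1^*(x))^\rho-1\big\}\big\{1-(2\eta_2^*(x))^\rho\big\}dx.
\end{align*}
The two braces always have the same sign.
If $q(x)$ is fixed and the labels become nearly deterministic, then $c_1\to0$ while $c_3$ stays away from zero.
The generative model can thus lose by an arbitrarily large factor.

In Example \ref{ex}, $\rho=1/2$ and $c_0=\pi/2$.
For $\alpha=0$ we have $c_1\approx0.67$, while $c_3$ falls from about $0.88$ at $\kappa=0$ to about $0.56$ at $\kappa=\infty$.

\subsection{The Value of a Small Number of Labels}
Yamazaki (2015) took $m$ proportional to $n$ because fewer labels might have little effect.
Theorem \ref{th:error} settles this point for the present model, since it includes $m=0$.
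With $m=o(n^\rho)$ labels, the leading error is the same as with none.
The error decreases strictly across the window $m\asymp n^\rho$, and its coefficient is then constant over the whole range $n^\rho\ll m\ll n$.

\subsection{Scope of the Results}
Our statements concern a fixed true distribution.
On average over the prior, additional data cannot increase the Bayes risk.
There is no conflict, because $H^\beta$ has prior probability zero, as is usual for the smoothness classes on which Gaussian process methods are evaluated.

The prior is also fixed.
A hyperprior on finitely many values of $B$ does not help: the posterior is then a finite mixture of posteriors covered by Theorem \ref{th:limit}, so the classifier is still asymptotically constant in $x$ when $\kappa=0$.
We have not treated hyperpriors that allow arbitrarily small amplitudes, or the convergence rate of $\hat\eta_k$ when $\kappa=\infty$.

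\section{Conclusion}
For Gaussian process priors, correct specification does not make unlabeled data safe.
The generative model keeps its advantage when the number of labels is large compared with $n^{d/(2\beta+d)}$, the effective dimension of the input density.
At that scale its classifier becomes inconsistent, and below an explicit multiple of it the discriminative model estimates the missing labels more accurately.
The balance between the amount of data and the dimension of the parameter therefore has a sharp threshold.

\section*{Appendix}
Put $s=\beta+d/2$, $N=n^\rho$, $R=N^{1/d}$, and $\eps=\sqrt{N/n}$. Then $n=R^{2s}$ and $\eps=R^{-\beta}$.
Let $\Sigma$ be the covariance operator of $\Pi$ on $L^2(\T)^K$.
Let $\HH$ be its reproducing kernel Hilbert space, whose norm is equivalent to that of $H^s$.
The letter $C$ denotes constants independent of $n$, and ``w.h.p.'' means with probability tending to one.

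\subsection*{The Free Energy}
Consider finitely many independent samples, indexed by $j\ge0$.
Sample $j$ has $n_j$ independent observations $z=(x,y)$ from $q_j=f_j(\cdot|w^*)$.
Its model $f_j(z|w)$ is of one of three types:
\begin{align*}
\text{conditional, }q(x)p(y|x,w);\qquad\text{joint, }p(x,y|w);\qquad\text{marginal, }p(x|w).
\end{align*}
In the marginal type, $y$ takes a single dummy value.
The samples $j\ge1$ are \emph{large}, meaning that $n_j/n\to\alpha_j>0$.
Sample $0$ is conditional or joint, has size $n_0=o(n)$, and may be empty.
Let $\mathcal L(w)$ be the product of $f_j(z|w)/q_j(z)$ over all observations, and put
\begin{align*}
Z(\mathcal A)=\int_{\mathcal A}\mathcal L(w)\Pi(dw),\qquad Z=\int\mathcal L(w)\Pi(dw),\qquad F=-E\ln Z.
\end{align*}
The posterior probability of $\mathcal A$ is $Z(\mathcal A)/Z$.

\begin{lemma}\label{lem:F}
Assume (A1) and (A2).
\begin{description}
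\item[(a)] Suppose that some large sample is conditional or joint. Then $F/N\to\Phi[\sum_{j\ge1}\alpha_jI_j]$, where $I_j$ is $I_{y|x}$, $I_{xy}$, or $I_x$ according to the type. The posterior satisfies Eq.~\ref{eq:conc} with $\kappa=\infty$.
\item[(b)] Suppose that the only large sample is marginal, $\alpha_1=1$, and $n_0/N\to\kappa$. Then $F/N\to\Psi(\kappa)$, and the posterior satisfies Eq.~\ref{eq:conc}.
\end{description}
\end{lemma}
We first deduce the theorems and then prove the lemma.

\subsection*{Proof of Theorem \ref{th:error}}
Write $F(n',n'',n''')$ for the free energy with conditional, joint, and marginal samples of these sizes.
As in Yamazaki (2015), $p_k(Y_2|D)$ is a ratio of two marginal likelihoods, so
\begin{align*}
(n-m)D_1&=F(n,0,0)-F(m,0,0),\\
(n-m)D_2&=F(m,n-m,0)-F(m,0,n-m),\\
(n-m)D_3&=F(0,n,0)-F(0,m,n-m).
\end{align*}
If $\alpha>0$, Lemma \ref{lem:F}(a) gives all six terms.
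If $\alpha=0$, it gives the first term of each line, and it also gives $F(m,0,0)=O(1+m^\rho)=o(N)$.
The other two terms are $N\Psi(\kappa)+o(N)$ by part (b). \EOP

\subsection*{Proof of Theorem \ref{th:order}}
Fix $x$, and omit the common factor $c_0q(x)^\rho$. Put
\begin{align*}
v=B^{1/2}\eta^*,\qquad A=B\diag\eta^*-vv^\top,\qquad e=\sqrt{b^\circ}\,B^{-1/2}(1,\dots,1)^\top.
\end{align*}
The matrix $A$ is positive semidefinite, and its kernel is spanned by the unit vector $e$.
Also, $e^\top v=\sqrt{b^\circ}$, and $v$ is parallel to $e$ exactly when $\eta^*(x)=\eta^\circ$.
By continuity, $\eta^*(x)\ne\eta^\circ$ on a set of positive measure.

First let $\kappa=\infty$. The integrands of $c_1$, $c_2$, and $c_3$ are $h(0)$, $h(1-\alpha)$, and $h(1)$, where
\begin{align*}
h(r)=\tr(A+rvv^\top)^\rho-\tr(\alpha A+rvv^\top)^\rho.
\end{align*}
For $r>0$, the integral representation of the power $\rho-1$ gives
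\begin{align*}
h(r)=\frac{\rho\sin\pi\rho}{\pi}\int_\alpha^1\!\!\int_0^\infty\lambda^{\rho-1}\tr\big\{A(\lambda+tA+rvv^\top)^{-1}\big\}d\lambda\,dt.
\end{align*}
With $H=(\lambda+tA)^{-1}$, the trace equals
\begin{align*}
\tr AH-\frac{r\,v^\top HAHv}{1+r\,v^\top Hv}.
\end{align*}
This is nonincreasing in $r$, and strictly decreasing unless $Av=0$.
Since $h$ is continuous at $0$, we get $c_3\le c_2<c_1$, with $c_3<c_2$ if $\alpha>0$.

Next let $\kappa=0$. The integrand of $c_3-c_1$ is
\begin{align}
\tr(A+vv^\top)^\rho-(b^\circ)^\rho-\tr A^\rho.\label{eq:weyl}
\end{align}
The matrix $X=A^{1/2}+ve^\top$ satisfies $XX^\top=A+vv^\top$.
It acts as $A^{1/2}$ on $e^\perp$, and its remaining eigenvalue is $e^\top v=\sqrt{b^\circ}$.
By the theorem of Weyl (1949), the logarithms of the absolute eigenvalues of an invertible matrix are majorized by those of its singular values.
Apply the strictly convex function $t\mapsto\exp(2\rho t)$.
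It follows that Eq.~\ref{eq:weyl} is nonnegative, and that it vanishes only if the two lists coincide.
In that case their sums of squares agree, so $|v|^2=(e^\top v)^2$ and $\eta^*(x)=\eta^\circ$.
Thus $c_3>c_1$. We have shown that
\begin{align*}
\Psi(0)<\Phi[I_{xy}]-\Phi[I_{y|x}]<\Psi(\infty).
\end{align*}

The function $\Psi$ is concave and nondecreasing.
It is continuous at $0$, as one sees by substituting $\eta^\circ$, and it tends to $\Psi(\infty)$ by compactness of $\mathcal S$.
Let $\kappa<\infty$ and $\eta^*(x)\ne\eta^\circ$.
At $\eta=\eta^*(x)$, the first term of Eq.~\ref{eq:U} has zero gradient along $\mathcal S$, and the second does not. Hence
\begin{align}
\min_\eta U_\kappa(x,\eta)<c_0\big(q(x)\,\eta^*(x)^\top B\eta^*(x)\big)^\rho.\label{eq:strict}
\end{align}
So $\Psi(\kappa)<\Psi(\infty)$ for every finite $\kappa$, and concavity makes $\Psi$ strictly increasing.
The claims on $\kappa^*$ follow. \EOP

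\subsection*{Proof of Theorem \ref{th:limit}}
Eq.~\ref{eq:conc} is Lemma \ref{lem:F}(a) if $\alpha>0$ and Lemma \ref{lem:F}(b) if $\alpha=0$.
Items 1 and 3 follow by averaging over the posterior.
The final assertion is part (a) with $m$ in place of $n$.

For item 2, put $S(\eta)=\eta^\top B\eta$.
By Eq.~\ref{eq:strict}, $\int\max_{\mathcal M_\kappa(x)}S\,dx<\int S(\eta^*)dx$.
Jensen's inequality and Eq.~\ref{eq:conc} give
\begin{align*}
\int S(\hat\eta_k)dx\le\int\max_{\mathcal M_\kappa(x)}S\,dx+o_p(1).
\end{align*}
Since $S$ is Lipschitz on $\mathcal S$, the claim follows. \EOP

\subsection*{A Trace Formula}
Let $\psi(t)=\frac12\{\ln(1+t)-t/(1+t)\}$. Then $0\le\psi'\le1$, and
\begin{align}
\int_{\mathbb R^d}\psi(t|\zeta|^{-2s})d\zeta=\omega_dt^\rho\int_0^\infty\psi(r^{-1/\rho})dr=c_0t^\rho.\label{eq:c0}
\end{align}
For $T>1$, take a smooth even function $\chi_T:\mathbb R^d\to[0,1]$ that equals one on $\{1/T\le|\zeta|\le T\}$ and vanishes outside $\{1/(2T)\le|\zeta|\le2T\}$.
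Let $\Sigma_T$ be $\Sigma$ with $\sigma_\xi$ replaced by $\sigma_\xi\chi_T(\xi/R)$.
The next lemma is a Szeg\H{o}-type theorem (cf.\ Widom, 1963). We prove it because our multipliers depend on $n$.

\begin{lemma}\label{lem:trace}
Let $G=G_n$ be uniformly bounded matrix functions on $\T$, of fixed size with $K$ columns.
Suppose that, for every $C$,
\begin{align}
\sup_{|h|\le C/R}\|G(\cdot+h)-G\|_2\to0.\label{eq:slow}
\end{align}
Then $N^{-1}\tr\psi(nG\Sigma G^\top)-\Phi[G^\top G]\to0$.
With $\Sigma_T$ in place of $\Sigma$, the absolute difference is at most $\delta_T+o(1)$.
Here $\delta_T\to0$ as $T\to\infty$, and $\delta_T$ depends on $G$ only through its bound.
\end{lemma}
{\bf Proof.}
Let $a(\zeta)=\chi_T(\zeta)|\zeta|^{-2s}$, and let $\Omega$ be the Fourier multiplier $a(\xi/R)$.
By (A1), $n\Sigma_T-B\Omega$ has trace norm $o(N)$.
The operator $\Omega$ has bounded norm, and its squared Hilbert--Schmidt norm is $O(N)$.
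Its kernel $k(h)$ is the periodization of $R^d\check a(Rh)$, where $\check a$ is a Schwartz function. So Eq.~\ref{eq:slow} gives
\begin{align*}
\|\Omega G-G\Omega\|_{HS}^2=\int|k(h)|^2\|G(\cdot+h)-G\|_2^2\,dh=o(N).
\end{align*}
Commuting the factors, we obtain for each integer $l\ge1$
\begin{align*}
\tr(GB\Omega G^\top)^l&=\tr\{(GBG^\top)^l\Omega^l\}+o(N)\\
&=N\iint\tr\{a(\zeta)G(x)BG(x)^\top\}^l\,dx\,d\zeta+o(N).
\end{align*}
Uniform polynomial approximation of $\psi(t)/t$ extends this from powers to $\psi$.
By Eq.~\ref{eq:c0}, this proves the claim for $\Sigma_T$.

For positive trace-class operators $\Gamma_1$ and $\Gamma_2$,
\begin{align*}
0\le\tr\psi(\Gamma_1+\Gamma_2)-\tr\psi(\Gamma_1)\le\frac12\ln\frac{\det(1+\Gamma_1+\Gamma_2)}{\det(1+\Gamma_1)}\le\frac12\ln\det(1+\Gamma_2).
\end{align*}
For $\Gamma_2=nG(\Sigma-\Sigma_T)G^\top$, the last term is at most $C\sum_\xi\ln\{1+Cn\sigma_\xi(1-\chi_T(\xi/R))\}$.
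The function $\ln(1+C|\zeta|^{-2s})$ is integrable, so this sum is an arbitrarily small multiple of $N$ when $T$ and then $n$ are large. \EOP

\subsection*{An Upper Bound on the Free Energy}
In all three types, up to a factor independent of $w$,
\begin{align*}
f_j(z|w)=\exp\{\phi_{jy}(w(x))-\Lambda_j(w)\},
\end{align*}
where $\Lambda_j$ is the log normalizer.
The function $\phi_{jy}(w)$ is $w_y-\ln\sum_ke^{w_k}$, $w_y$, or $\ln\sum_ke^{w_k}$, respectively.
Its first and second derivatives are bounded.
Its gradient at $w(x)$ is $v_{jy}(\eta_w(x))$, where $v_{jy}(\eta)$ is $e_y-\eta$, $e_y$, or $\eta$, and $e_y$ is the $y$th unit vector.

Let $G(x,\eta)$ be the matrix with rows $\sqrt{(n_j/n)q_j(x,y)}\,v_{jy}(\eta)^\top$, indexed by $(j,y)$ with $j\ge1$.
Let $J(x,\eta)$ be the uniform limit of $G^\top G$.
Then $J(x,\eta^*(x))=\sum_{j\ge1}\alpha_jI_j(x)$.
In case (b) of Lemma \ref{lem:F}, $J(x,\eta)=q(x)\eta\eta^\top$.

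\begin{lemma}\label{lem:upper}
Let $w^0\in H^\beta$ be continuous, with $f_j(\cdot|w^0)=q_j$ for all $j\ge1$.
If $w^0=w^*$ or $n_0=O(N)$, then
\begin{align*}
F\le N\Phi[J(\cdot,\eta_{w^0})]+n_0\KL(q_0\|f_0(\cdot|w^0))+o(N).
\end{align*}
\end{lemma}
{\bf Proof.}
We apply the variational inequality $\ln Z\ge\int\ln\mathcal L\,d\nu-\KL(\nu\|\Pi)$ to a data-dependent Gaussian measure $\nu$.

Fix $\tau>0$ and put $J_\tau=J(\cdot,\eta_{w^0})+\tau\,\mathrm{Id}$.
Give $\HH$ the norm
\begin{align*}
\|h\|_V^2=\|h\|_{\HH}^2+n\int h^\top J_\tau h\,dx,
\end{align*}
and let $V(x,x')$ be the reproducing kernel for this norm.
It is the covariance of the Gaussian measure $\nu_0(du)\propto\exp(-\frac n2\int u^\top J_\tau u)\Pi(du)$.
Diagonalization and Lemma \ref{lem:trace} give
\begin{align*}
\KL(\nu_0\|\Pi)=\tr\psi(nJ_\tau^{1/2}\Sigma J_\tau^{1/2})=N\Phi[J_\tau]+o(N).
\end{align*}
Since $J_\tau\ge\tau\,\mathrm{Id}$, we have $\tr V(x,x)\le\sum_{y,\xi}\{(b_y\sigma_\xi)^{-1}+n\tau\}^{-1}\le C\eps^2$.
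The reproducing property then yields
\begin{align}
|V(x,x')|\le C\eps^2,\qquad n\int|V(x,x')|^2dx'\le C\eps^2.\label{eq:V}
\end{align}

Let $i$ run over the observations of the large samples.
Put $v_i=v_{jy_i}(\eta_{w^0}(x_i))$, $h_i=V(\cdot,x_i)v_i$, and
\begin{align*}
\hat u=\sum_i(h_i-Eh_i),\qquad\Theta=\sum_iE[v_i^\top V(x_i,x_i)v_i].
\end{align*}
Then $E\|\hat u\|_V^2\le\Theta$.
Let $w^0_n$ be a smooth Fourier truncation of $w^0$ at frequency $R$, and put $r_n=w_n^0-w^0$.
Because $w^0$ is continuous and in $H^\beta$,
\begin{align*}
\|r_n\|_\infty\to0,\qquad n\|r_n\|_2^2+\|w_n^0\|_{\HH}^2=o(N).
\end{align*}
Let $u_0\sim\nu_0$ be independent of the data, and put $u=r_n+\hat u+u_0$.
We take for $\nu$ the law of $w^0+u$ given the data. Thus
\begin{align}
E\,\KL(\nu\|\Pi)=N\Phi[J_\tau]+\tfrac12E\|\hat u\|_{\HH}^2+o(N).\label{eq:KL}
\end{align}
By Eq.~\ref{eq:V} and Bernstein's inequality, $E\exp\{|\hat u(x)+u_0(x)|/\eps\}\le C$ uniformly in $x$.
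Hence $E\int|u|^le^{C|u|}dx$ is $O(\eps^l)$ for $l=1,2$, and it is $o(\eps^2)$ for $l=3$.

Put $\Delta(z;u)=\phi_{jy}(w^0(x)+u(x))-\phi_{jy}(w^0(x))$, and let $E_j$ denote integration of $z$ against $q_j$.
For $j\ge1$,
\begin{align}
\ln\frac{f_j(z|w^0+u)}{q_j(z)}=\Delta-\ln E_je^\Delta\ge(\Delta-E_j\Delta)-E_j[e^\Delta-1-\Delta].\label{eq:split}
\end{align}
By Taylor's theorem and the moment bounds, the expected sum of the last term over all $i$ is at most
\begin{align}
\frac\Theta2+\frac n2E\int\hat u^\top J_\tau\hat u\,dx+o(N).\label{eq:quad}
\end{align}

For the centered term, let $h_i'$ be an independent copy of $h_i$, and put $u'=u-h_i+h_i'$.
Then $u'$ is independent of $z_i$ and has the law of $u$. Since $\|h_i\|_\infty\le C\eps^2$,
\begin{align*}
E[\Delta(z_i;u)-E_j\Delta(\cdot;u)]&=E[\Delta(z_i;u)-\Delta(z_i;u')]\\
&=E[v_i^\top V(x_i,x_i)v_i]-\|Eh_i\|_V^2+O(\eps^3).
\end{align*}
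For every $h\in\HH$, $\langle Eh_i,h\rangle_V\le C\|h\|_2\le Cn^{-1/2}\|h\|_V$, so $\|Eh_i\|_V^2\le C/n$.
The centered terms therefore sum to $\Theta+o(N)$ in expectation.

Sample $0$ contributes $-n_0E\,\KL(q_0\|f_0(\cdot|w^0+u))$.
The expected divergence is at most $\KL(q_0\|f_0(\cdot|w^0))+O(\eps)$.
If $w^0=w^*$, it is $O(\eps^2)$, because Eq.~\ref{eq:split} then also applies to $j=0$.
In either case the extra term is $o(N)$.

The two terms containing $\hat u$ in Eqs.~\ref{eq:KL} and \ref{eq:quad} add up to $\frac12E\|\hat u\|_V^2\le\Theta/2$.
So $\Theta$ cancels, and the asserted bound holds with $J_\tau$ in place of $J$.
Let $\tau\to0$. \EOP

\subsection*{An Upper Bound on the Restricted Marginal Likelihood}
For $\vartheta\ge0$ and $0<t<1$, define the continuous functions
\begin{align*}
\KL_t(x,\eta)&=\KL\big(\eta^*(x)\,\|\,(1-t)\eta+t\eta^*(x)\big),\\
U^{\vartheta,t}(x,\eta)&=\vartheta\,q(x)\KL_t(x,\eta)+c_0\tr\big\{(B^{1/2}J(x,\eta)B^{1/2})^\rho\big\}.
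\end{align*}

\begin{lemma}\label{lem:lower}
Let $\vartheta=0$, or let $0<\vartheta<\kappa$ in case (b) of Lemma \ref{lem:F}.
For every $\delta>0$ there are sets $W_n$ with the following properties.
Uniformly on $W_n$, $\|f_j(\cdot|w)-q_j\|_1\to0$ for $j\ge1$.
W.h.p., $Z(W_n^c)\le e^{-N\ln n}$.
For each measurable set $\mathcal A$, w.h.p.,
\begin{align*}
\ln Z(\mathcal A\cap W_n)\le-N\inf_{w\in\mathcal A\cap W_n}\int U^{\vartheta,t}(x,\eta_w(x))dx+3\delta N.
\end{align*}
\end{lemma}
{\bf Proof.}
We split $W_n$ into $e^{o(N)}$ pieces and bound the integral over each by a Gaussian integral.
Let $P_w$ denote the law of the data under the parameter $w$.

\emph{Step 1: localization.}
Divide $\T$ into $\lceil MR\rceil^d$ equal cubes, called cells. The constant $M\ge1$ is chosen in Step 5.
Write $w=\bar w+u$, where $\bar w$ contains the frequencies $|\xi|\le R/\ln^2n$.
Let $\|u\|_*^2$ be the average over the cells $Q$ of $\sup_Q|u|^2$.
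Define $W_n$ by the conditions
\begin{align*}
\|\bar w\|_\infty\le n,\qquad\|u\|_*\le\eps\ln^Cn,\qquad\|f_j(\cdot|w)-q_j\|_1\le C\eps\ln n\quad(j\ge1).
\end{align*}

The first two conditions each fail with prior probability at most $e^{-(N\ln^2n)/2}$, by Gaussian concentration.
For the first, use $\|\bar w\|_\infty\le C\sqrt N\|w\|_2$.
For the second, a dyadic block of frequencies of size $\lambda$ has expected supremum $O(\lambda^{-\beta}\sqrt{\ln\lambda})$, so $E\|u\|_*\le\eps\ln^Cn$.
Moreover, for $h$ with frequencies above $R/\ln^2n$, the Sobolev inequality on the cells gives the Lipschitz bound
\begin{align*}
\|h\|_*\le C(\|h\|_2+R^{-s}\|h\|_{H^s})\le Cn^{-1/2}(\ln n)^{2s}\|h\|_{\HH}.
\end{align*}

For the third condition we use a standard test.
The unit ball of $H^s$ has entropy $O(r^{-d/s})$ at radius $r$ in the supremum norm (Birman and Solomjak, 1967).
This implies $-\ln\Pi(\|w\|_\infty<r)=O(r^{-d/\beta})$ (Li and Linde, 1999), which is at most $nr^2$ for $r=\eps\ln n$.
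Theorem 2.1 of van der Vaart and van Zanten (2008) then gives a set of prior probability at least $1-e^{-2nr^2}$ that is covered by $e^{12nr^2}$ supremum-norm balls of radius $3r$.

For each center $w'$ and each $j\ge1$, consider the set $\{z:f_j(z|w')>q_j(z)\}$.
Let $\mathcal T$ be the event that the empirical frequencies of all these sets are within $C'r$ of their true probabilities.
For large $C'$, Hoeffding's inequality shows that $\mathcal T$ holds w.h.p.
Since $\|f_j(\cdot|w)-f_j(\cdot|w')\|_1\le C\|w-w'\|_\infty$, it also gives $P_w(\mathcal T)\le e^{-nr^2}$ for every covered $w$ that violates the third condition with a large enough constant.
Therefore $E[Z(W_n^c)1_{\mathcal T}]\le Ce^{-(N\ln^2n)/2}$, and Markov's inequality gives the bound on $Z(W_n^c)$.

\emph{Step 2: the pieces.}
Call a cell $Q$ \emph{good} for $w$ if
\begin{align*}
\sup_Q|u|\le\eps^{3/4}\quad\text{and}\quad\sum_y\int_Q|f_j(\cdot|w)-q_j|dx\le\eps^{1/2}|Q|\ \text{ for all }j\ge1.
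\end{align*}
On $W_n$, the fraction of bad cells is at most $\eps^{1/2}\ln^Cn$.
Take a $1/n$-net, in the supremum norm, of the possible polynomials $\bar w$.
Their space has dimension $O(N/\ln^2n)$, so the net has $e^{O(N/\ln n)}$ elements.

The \emph{code} of $w\in W_n$ consists of a net element $w^0$ within $1/n$ of $\bar w$, the numbers $\Lambda_j(w)$ rounded to multiples of $1/n$, and the set of bad cells.
Since $|\Lambda_j(w)|\le Cn$, there are $e^{o(N)}$ codes.
Put $\eta^0=\eta_{w^0}$ and $G_0(x)=G(x,\eta^0(x))$.
Uniformly on $W_n$, $\|\eta_w-\eta^0\|_2\to0$.

The function $G_0$ satisfies Eq.~\ref{eq:slow} uniformly over the codes, even though $w^0$ may be large.
Indeed, if $\varsigma$ is the logistic function and $\partial$ is a coordinate derivative, then
\begin{align*}
|\partial\eta_y^0|\le\sum_k\eta_y^0\eta_k^0|\partial(w_y^0-w_k^0)|\le\sum_k|\partial\,\varsigma(w_y^0-w_k^0)|.
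\end{align*}
On each coordinate circle, the trigonometric polynomial $w_y^0-w_k^0$ has at most $2R/\ln^2n$ monotone arcs, and $\varsigma$ varies by at most one on each.
Hence $\|\nabla\eta^0\|_1\le CR/\ln^2n$.
As $\eta^0$ is bounded and $q_j$ is continuous, Eq.~\ref{eq:slow} follows.

\emph{Step 3: linearization.}
A \emph{bin} is a triple $a=(j,Q,y)$ with $j\ge1$, and it is good if $Q$ is good.
There are $\bar N=O(N)$ bins.
Write $q(a)$ and $f(a|w)$ for the probabilities of $Q\times\{y\}$ under $q_j$ and $f_j(\cdot|w)$. Put
\begin{align*}
\mu_a=n_jq(a)\asymp\eps^{-2},\qquad\theta_a=\sqrt{\mu_a}\,\ln\frac{f(a|w)}{q(a)}.
\end{align*}
On a good bin, $\Delta=\phi_{jy}(w(x))-\phi_{jy}(w^0(x))$ equals $v_{jy}(\eta^0)^\top u+O(\eps^{3/2})$ and is $O(\eps^{3/4})$.
The laws $f_j(\cdot|w)$ and $q_j$, conditioned on the bin, differ by $O(\eps^{1/2})$ in total variation.
Integrating $f_j(z|w)e^{-\Delta}=f_j(z|w^0)e^{\Lambda_j(w^0)-\Lambda_j(w)}$ over the bin therefore gives
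\begin{align*}
\ln f(a|w)=\ln f(a|w^0)+\Lambda_j(w^0)-\Lambda_j(w)+E_j[v_{jy}(\eta^0)^\top u\,|\,a]+O(\eps^{5/4}).
\end{align*}
Consequently,
\begin{align}
\theta_a=\theta_a^0+\theta_a^1(u)+O(\eps^{1/4}),\qquad\theta_a^1(u)=\sqrt n\,\langle\iota_a,G_0u\rangle_{L^2}.\label{eq:lin}
\end{align}
Here $\theta_a^0$ depends only on the code, and $\iota_a$ is the unit vector proportional to $\sqrt{q_j(\cdot,y)}\,1_Q$ in the coordinate $(j,y)$.
The vectors $\iota_a$ are orthonormal.

\emph{Step 4: the Gaussian integral.}
Let $k_a$ be the count in bin $a$, and put $g_a=(k_a-\mu_a)/\sqrt{\mu_a}$.
Given the counts, the conditional expectation of the likelihood ratio of the large samples is $\exp\sum_a\ell_a$, where
\begin{align*}
\ell_a=g_a\theta_a-\mu_a\big(e^{\theta_a/\sqrt{\mu_a}}-1-\theta_a/\sqrt{\mu_a}\big).
\end{align*}
W.h.p., $\max_a|g_a|\le\ln n$.
Maximizing over $\theta_a$ shows that $\ell_a\le g_a^2$, so the bad bins contribute at most $o(N)$.
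On good bins, $\theta_a/\sqrt{\mu_a}=O(\eps^{1/2})$, so
\begin{align*}
\ell_a\le\tfrac12g_a^2-\tfrac12(1-o(1))(g_a-\theta_a)^2+o(1).
\end{align*}

We can couple $g$ with a standard Gaussian vector $\gamma$ so that $|g-\gamma|^2=o_p(N)$.
Indeed, adding or deleting $O_p(\sqrt n)$ observations makes the counts independent Poisson variables, and changes $g$ by a vector of squared length $O_p(1+N/\sqrt n)$.
A standardized Poisson variable with diverging mean converges to a normal variable in the quadratic Wasserstein distance.
In particular, $|g|^2=\bar N+o_p(N)$.

Combining this with Eq.~\ref{eq:lin}, we find a deterministic sequence $\lambda_n\uparrow1$ such that, w.h.p.\ and uniformly on $W_n$,
\begin{align}
\sum_a\ell_a\le\frac{\bar N}2-\frac{\lambda_n}2|\gamma-\theta^0-\theta^1(u)|^2+o(N).\label{eq:gauss}
\end{align}
In this formula and the rest of this step, vectors are restricted to the good bins.

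Fix a code, and let $\Gamma$ be $\lambda_n$ times the prior covariance of $\theta^1(u)$.
The integral of the exponential of the right side of Eq.~\ref{eq:gauss} against $\Pi$ has logarithm
\begin{align}
\frac{\bar N}2-\frac12\ln\det(1+\Gamma)-\frac{\lambda_n}2(\gamma-\theta^0)^\top(1+\Gamma)^{-1}(\gamma-\theta^0)+o(N).\label{eq:int}
\end{align}
Consider the probability that the quadratic form is below $\tr(1+\Gamma)^{-1}-\delta N$.
By the inequality of Anderson (1955), it is largest when $\theta^0=0$.
It is then at most $\exp\{-\delta^2N^2/(4\bar N)\}$, by the lower-tail bound for weighted chi-square variables (Laurent and Massart, 2000, Lemma 1).
A union bound over the $e^{o(N)}$ codes shows that, w.h.p., Eq.~\ref{eq:int} is at most $-\tr\psi(\Gamma)+\delta N$ for all codes.

\emph{Step 5: the trace.}
Let $P$ be the projection onto the span of the good $\iota_a$, and put $\Gamma_T=nG_0\Sigma_TG_0^\top$.
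For fixed $T$, this operator has norm $O(1)$ and trace $O(N)$.
For large $n$, the covariance of $u$ dominates $\Sigma_T$, so $\Gamma\ge\lambda_nP\Gamma_TP$.
The ordered eigenvalues of $P\Gamma_TP$ are at most those of $\Gamma_T$, and $0\le\psi'\le1$. Hence
\begin{align*}
\tr\psi(\Gamma)\ge\tr\psi(\Gamma_T)-\tr\{(1-P)\Gamma_T\}-o(N).
\end{align*}

Let $P_0$ be the projection onto functions constant on each cell.
The difference $P-P_0$ is the sum of an operator of norm $o(1)$ and a bounded operator of rank $o(N)$.
So we may replace $P$ by $P_0$ at a cost $o(N)$.
If $u_T$ is Gaussian with covariance $\Sigma_T$, then stationarity and Eq.~\ref{eq:slow} give
\begin{align*}
\tr\{(1-P_0)\Gamma_T\}&\le Cn\sup_{|h|\le\sqrt d/(MR)}E\|(G_0u_T)(\cdot+h)-G_0u_T\|_2^2\\
&\le C_TNM^{-2}+o(N),
\end{align*}
where $C_T$ does not depend on $M$.
Choose $T$ large and then $M$ large.
Lemma \ref{lem:trace} applies to every sequence of codes, so $\tr\psi(\Gamma)\ge N\Phi[J(\cdot,\eta^0)]-\delta N$ for all codes when $n$ is large.

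\emph{Step 6: the labels.}
If $\vartheta=0$, let $\mathcal E$ be the sure event.
Otherwise, for each net element consider the bounded statistic
\begin{align*}
\ell^0(x,y)=\ln\frac{\eta_y^*(x)}{(1-t)\eta_y^0(x)+t\eta_y^*(x)}.
\end{align*}
Its true mean is $\int q(x)\KL_t(x,\eta^0(x))dx$.
Let $\mathcal E$ be the event that, for all net elements, its average over the first $\lfloor\vartheta N\rfloor$ observations of sample $0$ is within $(\ln n)^{-1/4}$ of this mean.
By Hoeffding's inequality, $\mathcal E$ holds w.h.p.

The inequality between harmonic and arithmetic means gives $\sum_y\eta_y^0(x)e^{\ell^0(x,y)}\le1$.
On $W_n$, both $\eta_w-\eta^0$ and $p(x|w)-q(x)$ tend to zero in $L^1$.
So $e^{\ell^0}$ has mean at most $1+o(1)$ under $f_0(\cdot|w)$.
Markov's inequality for the product of these variables gives
\begin{align}
\ln P_w(\mathcal E)\le-\vartheta N\int q(x)\KL_t(x,\eta^0(x))dx+o(N).\label{eq:label}
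\end{align}

By independence of the samples,
\begin{align*}
E[Z(\mathcal A\cap W_n)1_{\mathcal E}\,|\,\text{counts}]=\int_{\mathcal A\cap W_n}e^{\sum_a\ell_a}P_w(\mathcal E)\,\Pi(dw).
\end{align*}
By Steps 4 and 5 and Eq.~\ref{eq:label}, w.h.p.\ each code contributes at most
\begin{align*}
\exp\Big\{-N\int U^{\vartheta,t}(x,\eta^0(x))dx+2\delta N+o(N)\Big\}.
\end{align*}
By uniform continuity, $\eta^0$ may be replaced by $\eta_w$ for any $w\in\mathcal A\cap W_n$ with that code.
Summing over the codes and applying the conditional Markov inequality completes the proof. \EOP

\subsection*{Proof of Lemma \ref{lem:F}}
Let $F_\infty$ be the claimed limit of $F/N$.
We first show that $\limsup F/N\le F_\infty$.
In case (a), and in case (b) with $\kappa=\infty$, apply Lemma \ref{lem:upper} with $w^0=w^*$.

In case (b) with $\kappa<\infty$, take a step function with values in the interior of $\mathcal S$ that nearly minimizes $U_\kappa(x,\cdot)$, and smooth it.
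This gives a smooth positive $\eta$ for which $\int U_\kappa(x,\eta(x))dx$ is arbitrarily close to $\Psi(\kappa)$.
Put $w_y^0=\ln q(x)+\ln\eta_y(x)$.
This function is in $H^\beta$, because $H^\beta\cap L^\infty$ is closed under smooth compositions (Runst and Sickel, 1996, Chapter 5).
Since $p(x|w^0)=q(x)$ and $\eta_{w^0}=\eta$, Lemma \ref{lem:upper} gives the bound.

Next we show that $\ln Z\le-N(F_\infty-\delta)$ w.h.p.\ for every $\delta>0$.
In case (a), $\|\eta_w-\eta^*\|_1\to0$ uniformly on $W_n$, so Lemma \ref{lem:lower} with $\vartheta=0$ suffices.
In case (b), let $\vartheta\uparrow\kappa$ and $t\downarrow0$ along a sequence, with $\vartheta=0$ if $\kappa=0$.
The continuous functions $U^{\vartheta,t}$ increase to $U_\kappa$.
Their minima over any compact subset of $\mathcal S$ therefore increase to the corresponding minimum of $U_\kappa$.
Lemma \ref{lem:lower} and monotone convergence give the bound.

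Put $X_n=N^{-1}\ln Z+F_\infty$.
Since $E(\ln Z)_+\le EZ=1$, the second bound implies $E(X_n)_+\to0$.
The first says that $\liminf EX_n\ge0$.
Hence $E|X_n|\to0$.
This proves that $F/N\to F_\infty$ and that $Z=\exp\{-NF_\infty+o_p(N)\}$.
In particular, $Z(W_n^c)/Z\to0$ in probability, which completes case (a).

In case (b), let $\mathcal A$ be the set in Eq.~\ref{eq:conc}.
For $w\in\mathcal A$, the distance from $\eta_w(x)$ to $\mathcal M_\kappa(x)$ is at least $\delta/2$ on a set of measure at least $\delta/4$.
Let $H(x)$ be the smaller of $1$ and
\begin{align*}
\min\{U_\kappa(x,\eta):\dist(\eta,\mathcal M_\kappa(x))\ge\delta/2\}-\min_\eta U_\kappa(x,\eta),
\end{align*}
where the minimum of the empty set is $\infty$.
By lower semicontinuity, $H(x)>0$.
So the infimum $c$ of $\int_SH\,dx$ over sets $S$ of measure at least $\delta/4$ is positive.
The monotone convergence of the two minima shows that, for suitable $\vartheta$ and $t$,
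\begin{align*}
\inf_{w\in\mathcal A}\int U^{\vartheta,t}(x,\eta_w(x))dx\ge\Psi(\kappa)+\frac c2.
\end{align*}
Lemma \ref{lem:lower} now gives $Z(\mathcal A)/Z\le e^{-cN/4}$ w.h.p. \EOP

\section*{References}
\begin{list}{}{\leftmargin=1.5em\itemindent=-1.5em\itemsep=0pt}\small
\item Adams, R. P. and Ghahramani, Z. (2009). Archipelago: nonparametric Bayesian semi-supervised learning. \emph{Proc. ICML}.
\item Anderson, T. W. (1955). The integral of a symmetric unimodal function over a symmetric convex set and some probability inequalities. \emph{Proc. Amer. Math. Soc.} 6, 170--176.
\item Bialek, W., Callan, C. G. and Strong, S. P. (1996). Field theories for learning probability distributions. \emph{Phys. Rev. Lett.} 77, 4693--4697.
\item Birman, M. S. and Solomjak, M. Z. (1967). Piecewise-polynomial approximations of functions of the classes $W_p^\alpha$. \emph{Math. USSR-Sb.} 2, 295--317.
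\item Castelli, V. and Cover, T. M. (1995). On the exponential value of labeled samples. \emph{Pattern Recognit. Lett.} 16, 105--111.
\item Clarke, B. S. and Barron, A. R. (1990). Information-theoretic asymptotics of Bayes methods. \emph{IEEE Trans. Inf. Theory} 36, 453--471.
\item Cozman, F. G., Cohen, I. and Cirelo, M. C. (2003). Semi-supervised learning of mixture models. \emph{Proc. ICML}.
\item Diaconis, P. and Freedman, D. (1986). On the consistency of Bayes estimates. \emph{Ann. Statist.} 14, 1--26.
\item Fixman, M. (1974). Classical statistical mechanics of constraints: a theorem and application to polymers. \emph{Proc. Natl. Acad. Sci. USA} 71, 3050--3053.
\item Jin, H., Banerjee, P. K. and Mont\'ufar, G. (2022). Learning curves for Gaussian process regression with power-law priors and targets. \emph{Proc. ICLR}. arXiv:2110.12231.
\item Laurent, B. and Massart, P. (2000). Adaptive estimation of a quadratic functional by model selection. \emph{Ann. Statist.} 28, 1302--1338.
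\item Lenk, P. J. (1988). The logistic normal distribution for Bayesian, nonparametric, predictive densities. \emph{J. Amer. Statist. Assoc.} 83, 509--516.
\item Li, W. V. and Linde, W. (1999). Approximation, metric entropy and small ball estimates for Gaussian measures. \emph{Ann. Probab.} 27, 1556--1578.
\item Liang, F., Mukherjee, S. and West, M. (2007). The use of unlabeled data in predictive modeling. \emph{Statist. Sci.} 22, 189--205.
\item Liang, P. and Jordan, M. I. (2008). An asymptotic analysis of generative, discriminative, and pseudolikelihood estimators. \emph{Proc. ICML}.
\item MacKay, D. J. C. (1992). Bayesian interpolation. \emph{Neural Comput.} 4, 415--447.
\item Runst, T. and Sickel, W. (1996). \emph{Sobolev Spaces of Fractional Order, Nemytskij Operators, and Nonlinear Partial Differential Equations}. De Gruyter.
\item Seeger, M. W., Kakade, S. M. and Foster, D. P. (2008). Information consistency of nonparametric Gaussian process methods. \emph{IEEE Trans. Inf. Theory} 54, 2376--2382.
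\item van der Vaart, A. W. and van Zanten, J. H. (2008). Rates of contraction of posterior distributions based on Gaussian process priors. \emph{Ann. Statist.} 36, 1435--1463.
\item Wade, S., Dunson, D. B., Petrone, S. and Trippa, L. (2014). Improving prediction from Dirichlet process mixtures via enrichment. \emph{J. Mach. Learn. Res.} 15, 1041--1071.
\item Weyl, H. (1949). Inequalities between the two kinds of eigenvalues of a linear transformation. \emph{Proc. Natl. Acad. Sci. USA} 35, 408--411.
\item Widom, H. (1963). Asymptotic behavior of the eigenvalues of certain integral equations. \emph{Trans. Amer. Math. Soc.} 109, 278--295.
\item Williams, C. K. I. and Barber, D. (1998). Bayesian classification with Gaussian processes. \emph{IEEE Trans. Pattern Anal. Mach. Intell.} 20, 1342--1351.
\item Yamazaki, K. (2014). Asymptotic accuracy of distribution-based estimation of latent variables. \emph{J. Mach. Learn. Res.} 15. arXiv:1204.2069.
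\item Yamazaki, K. (2015). Accuracy of latent-variable estimation in Bayesian semi-supervised learning. \emph{Neural Networks} 69. arXiv:1308.2029.
\item Yamazaki, K. (2016). Asymptotic accuracy of Bayes estimation for latent variables with redundancy. \emph{Mach. Learn.} 102. arXiv:1205.3234.
\item Zhu, J. (2020). Semi-supervised learning: the case when unlabeled data is equally useful. \emph{Proc. UAI}. arXiv:2005.11018.
\end{list}
\end{document}
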